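# Recovery from Jamming and the Choice of Norm in Conjugate Gradient Methods without Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract** Conjugate gradient methods without line search take the steplength from a formula whose denominator contains $d_k^TQd_k$. The formula of Chen and Chen has $Q=I$. We ask whether this choice affects the rate of convergence. We consider the unrestarted FR and DY methods and the family joining them, on strongly convex $C^2$ functions of $n\ge2$ variables with bounded Hessian, in the usual range of the steplength parameter. We prove: (1) Linear convergence holds for all such $C^\infty$ functions if and only if the fixed matrix $Q$ is a multiple of $I$. For any other $Q$ the error can be of exact order $k^{-\gamma}$, even with $d_1=-g_1$. (2) If $Q$ is a multiple of $I$ and the Hessian $A$ at the minimizer has distinct eigenvalues, the methods recover from jamming: the angle $\theta_k$ between $d_k$ and $-g_k$ eventually stays below $\pi/2$ by a margin independent of the start. On a quadratic this takes $O(\cos^{-2}\theta_1)$ steps, and the order is sharp. (3) On a quadratic with distinct eigenvalues and with $Q=aI+bA$, a severe jam clears if $a>0$ and worsens without bound if $a<0$.

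**Keywords** unconstrained optimization; conjugate gradient method; steplength formula; jamming; rate of convergence

**MR(2010) Subject Classification** 90C30; 65K05

## 1. Introduction

For the problem $\min_{x\in\mathbb R^n}f(x)$, a conjugate gradient method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{1.1}$$

where $g_k=\nabla f(x_k)$ and normally $d_1=-g_1$. We study the family [4]

$$\beta_{k+1}=\frac{\|g_{k+1}\|^2}{\ell\|g_k\|^2+(1-\ell)\,d_k^T(g_{k+1}-g_k)},\qquad 0\le\ell\le1. \tag{1.2}$$

It joins the Fletcher–Reeves (FR) method [2], $\ell=1$, to the Dai–Yuan (DY) method [3], $\ell=0$.

Sun and Zhang [5] replaced the line search by the formula $\alpha_k=-\delta g_k^Td_k/(d_k^TQ_kd_k)$, with positive definite matrices $Q_k$. Their global convergence results were extended in [6, 7]. Chen and Chen [1] dropped the matrices and proposed

$$\alpha_k=-\frac{\delta g_k^Td_k}{\|g_k\|^2+\|d_k\|^2}. \tag{1.3}$$

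Both formulae are cases of

$$\alpha_k=-\frac{\delta g_k^Td_k}{\tau\|g_k\|^2+d_k^TQ_kd_k},\qquad\tau\ge0. \tag{1.4}$$

The convergence theorems of [1] and [5] have the same conclusion, $\liminf\|g_k\|=0$, so they do not show what is gained or lost by using the Euclidean norm.

The obstacle to a rate is *jamming*. Powell [8] observed that the angle $\theta_k$ between $d_k$ and $-g_k$ can remain close to $\pi/2$ in the FR method, so that all later steps are tiny; see also [9]. With exact line search, he showed that an arbitrary downhill first direction gives termination or merely linear convergence on a convex quadratic [10]. For smooth strongly convex functions, Das Gupta et al. [12] gave a bound for the FR method with exact line search, but its contraction factor deteriorates with $k$. Dai [11] found a self-adjusting property of the DY method, which concerns sufficient descent rather than the angle.

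This leads to our question: *can a steplength formula undo a jam, and does the answer depend on the norm in its denominator?* We answer both parts affirmatively for strongly convex functions.

- If the Hessian at the minimizer has distinct eigenvalues, formula (1.3) clears every jam (Theorem 2.10). Exact line search does not do so, even on quadratics (Remark 2.11).
- On quadratics with distinct eigenvalues, other norms can turn a jam into permanent power-law convergence (Theorem 2.12).
- Among fixed matrices, the multiples of $I$ are the only ones that give linear convergence on all smooth functions of our class (Theorems 2.13 and 2.14).

We know of no earlier result that separates the admissible matrices in (1.4) in this way.

The mechanism is as follows. A jammed iteration runs along geodesics of a small level ellipsoid. Each step is some fraction of the exact step, and the correlation between this fraction and the curvature $d_k^TAd_k/\|d_k\|^2$ decides whether the jam clears. The Euclidean norm makes the fraction an increasing function of the curvature for every $A$.

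The proofs use several borrowed ideas: the rescaling of $d_k$ familiar from [3, 4], Joachimsthal's integral for geodesics on an ellipsoid (see [13]), averaging [14], and the construction of a strict Lyapunov function by integration along orbits [15]. All facts needed are proved in the next section.

## 2. Analysis of the rate of convergence

The iteration (1.1), (1.2), (1.4) is considered under two standing assumptions.

**Assumption 2.1** We have $n\ge2$, $f\in C^2(\mathbb R^n)$ and $\lambda I\preceq\nabla^2f(x)\preceq\mu I$ for all $x$, where $0<\lambda<\mu$. The symmetric matrices $Q_k$ satisfy $\underline\nu I\preceq Q_k\preceq\overline\nu I$ and converge to a matrix $Q$. Finally, $0<\delta<\underline\nu/\mu$.

We normalize so that the minimizer is $0$ and $f(0)=0$. Put

$$A=\nabla^2f(0),\qquad\omega_-=\frac{\delta\lambda}{\tau+\overline\nu},\qquad\omega_+=\frac{\delta\mu}{\underline\nu}<1,\qquad t_k=-\frac{g_k^Td_k}{\|g_k\|^2}.$$

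**Assumption 2.2** We have $x_1\ne0$ and $1\le t_1\le1/\omega_-$.

**Remark 2.3** The range of $\delta$ is that of [5], and for (1.3) it is that of [1]. Assumption 2.2 allows $d_1=-g_1$, and also any downhill direction scaled so that $t_1=1$. By Lemma 2.4 it is inherited by every tail of a run.

The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may change from line to line. They depend only on $n,\lambda,\mu,\underline\nu,\overline\nu,\delta,\tau,\ell$ and, in Lemmas 2.6–2.8 and their applications, on $A$ and $Q$. They never depend on $x_1$ or $d_1$. Define

$$u_k=-\frac{d_k}{(\ell+(1-\ell)t_k)\|g_k\|^2},\qquad e_k=\frac{u_k}{\|u_k\|},\qquad p_k=g_k^Tu_k,\qquad s_k=x_{k+1}-x_k.$$

**Lemma 2.4** *The iteration is well defined, $g_k\neq0$, and $1\le p_k\le t_k\le1/\omega_-$ for all $k$. There are numbers $h_k\asymp1$ with $h_k<1/\mu$, $\omega_k\in[\omega_-,\omega_+]$ and $q_k\in[\omega_-,1]$ such that*

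$$s_k=-\frac{h_kp_k}{\|u_k\|}e_k,\qquad u_{k+1}=u_k+q_k\frac{g_{k+1}}{\|g_{k+1}\|^2}, \tag{2.1}$$

$$p_{k+1}=(1-\omega_k)p_k+q_k=1+\ell(1-\omega_k)p_k. \tag{2.2}$$

**Proof** Suppose that $g_k\ne0$ and $1\le t_k\le1/\omega_-$. Then $\|d_k\|\ge\|g_k\|$, and (1.4) gives $s_k=-h_k(g_k^Te_k)e_k$ with

$$h_k=\frac{\delta}{e_k^TQ_ke_k+\tau\|g_k\|^2/\|d_k\|^2}\in\Big[\frac{\delta}{\tau+\overline\nu},\frac{\delta}{\underline\nu}\Big]. \tag{2.3}$$

Let $H_k=\int_0^1\nabla^2f(x_k+ss_k)\,ds$ and $\omega_k=h_ke_k^TH_ke_k$. Then $\omega_k\in[\omega_-,\omega_+]$ and $g_{k+1}^Td_k=(1-\omega_k)g_k^Td_k\ne0$. The denominator in (1.2) equals $(\ell+(1-\ell)\omega_kt_k)\|g_k\|^2>0$, so

$$t_{k+1}=1+\frac{(1-\omega_k)t_k}{\ell+(1-\ell)\omega_kt_k}. \tag{2.4}$$

The right side is at least $1$, nondecreasing in $t_k$ and decreasing in $\omega_k$. It equals $1/\omega_-$ when $t_k=1/\omega_-$ and $\omega_k=\omega_-$. Thus the bounds on $t_k$ follow by induction.

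Put $q_k=1/(\ell+(1-\ell)t_{k+1})$. By (2.4),

$$q_k=\frac{\ell+(1-\ell)\omega_kt_k}{\ell+(1-\ell)t_k}.$$

This says that $\beta_{k+1}$ is the ratio of the denominators in the definitions of $u_{k+1}$ and $u_k$, which proves the second formula in (2.1). Its inner product with $g_{k+1}$ is the first equality in (2.2). The second equality and the bounds on $p_k$ follow from $p_k=t_k/(\ell+(1-\ell)t_k)$ and (2.4). □

We measure the jam by $K_k=r_k\|u_k\|$, where $r_k=\sqrt{2f(x_k)}$. Assumption 2.1 gives $r_k\asymp\|x_k\|\asymp\|g_k\|$.

**Lemma 2.5** *The sequence $\|u_k\|$ is increasing, $x_k\to0$, and*

$$K_k\asymp\frac1{\cos\theta_k},\qquad|K_{k+1}^2-K_k^2|\le C,\qquad\log\frac{r_k}{r_{k+1}}\asymp\frac1{K_k^2}. \tag{2.5}$$

*In particular $K_k\ge c$, $K_{k+1}\asymp K_k$ and $r_{k+1}\asymp r_k$.*

**Proof** The first relation follows from $\cos\theta_k=p_k/(\|g_k\|\|u_k\|)$. Put $\tilde\omega_k=2h_k\int_0^1(1-s)\,e_k^T\nabla^2f(x_k+ss_k)e_k\,ds\in(0,1)$. Taylor's formula and (2.1) give

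$$\frac{r_{k+1}^2}{r_k^2}=1-\frac{h_kp_k^2(2-\tilde\omega_k)}{K_k^2},\qquad\|u_{k+1}\|^2-\|u_k\|^2=\frac{q_k(2p_{k+1}-q_k)}{\|g_{k+1}\|^2}>0. \tag{2.6}$$

Consequently

$$K_{k+1}^2-K_k^2=q_k(2p_{k+1}-q_k)\frac{r_{k+1}^2}{\|g_{k+1}\|^2}-h_kp_k^2(2-\tilde\omega_k), \tag{2.7}$$

which is bounded. Also $\|g_{k+1}\|\ge\|g_k\|-\mu\|s_k\|\ge(1-\omega_+)\|g_k\|$, so $r_{k+1}\ge cr_k$. Together with (2.6), this proves the last relation in (2.5). Since $K_k^2\le K_1^2+Ck$, the series $\sum K_k^{-2}$ diverges, and $r_k\to0$. □

We next describe the iteration when $K_k$ is large. Let

$$M=\{(y,e)\in\mathbb R^{2n}:\ y^TAy=1,\ \|e\|=1,\ y^TAe=0\},$$

and define on this compact manifold

$$R=e^TAe,\qquad\kappa=\frac{R}{\|Ay\|^2},\qquad h=\frac{\delta}{e^TQe},\qquad\omega=hR,$$

$$p=\frac1{1-\ell+\ell\omega},\qquad W=p\Big(1-\frac\omega2\Big),\qquad G=W(\kappa-1).$$

The vector field $F(y,e)=(-e,\kappa Ay)$ is tangent to $M$. Its flow $\phi_s$ is the unit speed geodesic flow of the ellipsoid $y^TAy=1$. A dot denotes differentiation along this flow.

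Put $y_k=x_k/r_k$, $z_k=(y_k,e_k)$, and let $\hat z_k=(\hat y_k,\hat e_k)$ be a point of $M$ nearest to $z_k$. Let $\sigma_k=h_kp_k/K_k\asymp1/K_k$. With $\varrho=1-\omega_-$, set

$$\epsilon_k=\|Q_k-Q\|+\sup_{f(x)\le f(x_k)}\|\nabla^2f(x)-A\|,\qquad\bar\epsilon_k=\varrho^k+\sum_{i=1}^k\varrho^{k-i}\epsilon_i,\qquad\eta_k=\frac1{K_k}+\bar\epsilon_k.$$

Then $\bar\epsilon_k\le C$ and $\bar\epsilon_k\to0$. If $f$ is quadratic and $Q_k\equiv Q$, then $\bar\epsilon_k=\varrho^k$.

**Lemma 2.6** *We have $z_k-\hat z_k=O(\eta_k)$ and*

$$z_{k+1}-z_k=\sigma_k\big(F(\hat z_k)+O(\eta_k)\big), \tag{2.8}$$

$$K_{k+1}-K_k=\sigma_k\big(G(\hat z_k)+O(\eta_k)\big), \tag{2.9}$$

$$\log\frac{r_{k+1}}{r_k}=-\frac{\sigma_k}{K_k}\big(W(\hat z_k)+O(\eta_k)\big). \tag{2.10}$$

**Proof** The level sets of $f$ are convex. Hence

$$y_k^TAy_k=1+O(\epsilon_k),\qquad g_i/r_i=Ay_i+O(\epsilon_k)\quad(i=k,k+1).$$

Since $g_k^Te_k/r_k=p_k/K_k$, we also have $y_k^TAe_k=O(\eta_k)$. When $\eta_k$ is small, we reach $M$ by normalizing $y_k$, projecting $e_k$ onto $(Ay_k)^\perp$ and normalizing again. Otherwise boundedness suffices. Thus $z_k-\hat z_k=O(\eta_k)$.

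The functions $h,\omega,p$ depend only on $e$ and are smooth on the unit sphere. Since $\|g_k\|/\|d_k\|=\cos\theta_k/t_k=O(1/K_k)$, formula (2.3) shows that

$$h_k-h(e_k),\quad\omega_k-\omega(e_k),\quad\tilde\omega_k-\omega(e_k)\quad\text{are all }O(K_k^{-1}+\epsilon_k).$$

By (2.1), $e_{k+1}-e_k=O(1/K_k)$. Put $\Delta_k=p_k-p(e_k)$. Subtracting the identity $p=1+\ell(1-\omega)p$ from (2.2) yields

$$|\Delta_{k+1}|\le\varrho|\Delta_k|+C(K_k^{-1}+\epsilon_k).$$

By (2.5), $K_i^{-1}\le C(1+k-i)^{1/2}K_k^{-1}$ for $i\le k$. Summing the recursion therefore gives $\Delta_k=O(\eta_k)$. From now on all functions on $M$ are evaluated at $\hat z_k$. Using (2.2) once more,

$$p_k=p+O(\eta_k),\qquad p_{k+1}=p+O(\eta_k),\qquad q_k=\omega p+O(\eta_k). \tag{2.11}$$

By (2.6), both $r_{k+1}/r_k$ and $\|u_{k+1}\|/\|u_k\|$ equal $1+O(K_k^{-2})$. Since $x_{k+1}=r_k(y_k-\sigma_ke_k)$, we obtain

$$y_{k+1}=y_k-\sigma_ke_k+O(K_k^{-2}).$$

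Hence $g_{k+1}/r_{k+1}=A\hat y_k+O(\eta_k)$, and (2.1) gives

$$e_{k+1}=e_k+\frac1{K_k}\Big(\frac{\omega p\,A\hat y_k}{\|A\hat y_k\|^2}+O(\eta_k)\Big)=e_k+\sigma_k\big(\kappa A\hat y_k+O(\eta_k)\big).$$

This proves (2.8). Substituting (2.11) in (2.7), we find

$$K_{k+1}^2-K_k^2=hp^2(2-\omega)(\kappa-1)+O(\eta_k)=2hp\,G+O(\eta_k).$$

Division by $K_{k+1}+K_k=2K_k+O(1/K_k)$ proves (2.9). The first formula of (2.6) gives (2.10). □

Let $\lambda_i$ be the distinct eigenvalues of $A$ and $P_i$ the corresponding orthogonal projections. Write $v\wedge v'=vv'^T-v'v^T$ and

$$\Lambda(y,e)=\sum_i\|P_iy\wedge P_ie\|.$$

If all eigenvalues of $A$ are simple, then $\Lambda\equiv0$.

**Lemma 2.7** *Let $Q=aI+bA$ with $a\ne0$. There are smooth functions $V$ and $D\ge0$ on $M$ such that*

$$G+\dot V=-\operatorname{sgn}(a)\,D, \tag{2.12}$$

*and $D>0$ at every point of $M$ where $\Lambda=0$.*

**Proof** Here $\omega=\delta R/(a+bR)$, whose derivative in $R$ has the sign of $a$. Moreover $W$ is strictly decreasing in $\omega\in(0,1)$. So $W=w(R)$, where $w$ is smooth on $[\lambda_{\min}(A),\lambda_{\max}(A)]$, strictly decreasing if $a>0$, and strictly increasing if $a<0$.

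Let $j=R\|Ay\|^2$ be Joachimsthal's integral. Direct differentiation gives

$$\dot j=2\kappa\|Ay\|^2\,e^TA^2y-2R\,y^TA^2e=0,\qquad(y^Te)^{\cdot}=\kappa-1. \tag{2.13}$$

Both $R$ and $\|Ay\|^2$ lie in the above interval, hence so does $\sqrt j$. Also $\kappa=R^2/j$. With $V_0=-w(\sqrt j)\,y^Te$ we get

$$G+\dot V_0=\big(w(R)-w(\sqrt j)\big)\Big(\frac{R^2}{j}-1\Big)=-\operatorname{sgn}(a)\,D_0.$$

By the monotonicity of $w$, the smooth function $D_0$ so defined is nonnegative and vanishes only where $\kappa=1$. Set

$$D=\int_0^1D_0\circ\phi_s\,ds,\qquad V=V_0-\operatorname{sgn}(a)\int_0^1(1-s)\,D_0\circ\phi_s\,ds.$$

The derivative of the last integral along the flow is $D-D_0$, which proves (2.12).

Suppose that $D(y,e)=0$. Then $\kappa=1$ on the orbit for $0\le s\le1$, so $\ddot y(s)=-Ay(s)$ and

$$y(s)=\sum_i\Big(\cos(\sqrt{\lambda_i}\,s)\,P_iy-\lambda_i^{-1/2}\sin(\sqrt{\lambda_i}\,s)\,P_ie\Big).$$

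In $y(s)^TAy(s)$, the coefficient of $\cos(2\sqrt{\lambda_i}\,s)$ is $\frac12(\lambda_i\|P_iy\|^2-\|P_ie\|^2)$, and that of $\sin(2\sqrt{\lambda_i}\,s)$ is $-\sqrt{\lambda_i}(P_iy)^TP_ie$. Since $y(s)^TAy(s)\equiv1$, all these coefficients vanish. For an index with $P_ie\ne0$, the vectors $P_iy$ and $P_ie$ are therefore nonzero and orthogonal. Hence $\Lambda(y,e)>0$. □

**Lemma 2.8** *Let $Q=aI+bA$ with $a\ne0$. There are numbers $U_k\asymp K_k$ and $c_k\asymp1$ such that*

$$U_{k+1}^2-U_k^2=-\operatorname{sgn}(a)\,c_kD(\hat z_k)+O(\eta_k). \tag{2.14}$$

*In particular $|U_{k+1}^2-U_k^2|\le C$.*

**Proof** Extend $V$ to a smooth compactly supported function on $\mathbb R^{2n}$, and add a constant to make it nonnegative. Taylor's formula and (2.8) give

$$V(z_{k+1})-V(z_k)=\sigma_k\big(\dot V(\hat z_k)+O(\eta_k)\big). \tag{2.15}$$

Put $U_k=K_k+V(z_k)$. Add (2.9) to (2.15), use (2.12), and multiply by $U_{k+1}+U_k$. This gives (2.14) with $c_k=\sigma_k(U_{k+1}+U_k)$. □

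The last lemma produces arbitrarily severe jams from the standard first direction.

**Lemma 2.9** *Let $n=2$, $Q_k\equiv Q$, $d_1=-g_1$ and $\lambda_0=(\lambda+\mu)/2$. There are a point $x_1$ and a function*

$$f^{(\infty)}(x)=\tfrac12\lambda_0\|x\|^2+\sum_{k\ge1}\psi_k(x)$$

*satisfying Assumption 2.1 for which $K_k\to\infty$. The iterates satisfy $\|x_{k+1}\|<\|x_k\|$. Each $\psi_k$ is $C^\infty$, satisfies $\|\nabla^2\psi_k\|\le(\mu-\lambda)/2$, and is supported in an annulus*

$$S_k=\{x:\ \big|\|x\|-\|x_k\|\big|\le\rho_k\},\qquad0<\rho_k\le\|x_k\|/10.$$

*These annuli are pairwise disjoint.*

**Proof** When $d_1=-g_1$, Lemma 2.5 gives $K_k^2\le Ck$. Since $\|s_k\|=\sigma_kr_k$, there is $c_0\in(0,1]$ such that

$$\|s_k\|^2\ge c_0\|x_k\|^2/k \tag{2.16}$$

for every function satisfying Assumption 2.1 with minimizer $0$.

Let $J$ be the rotation through $\pi/2$. Let $\chi$ be a smooth function equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Given $x_k\ne0$, put

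$$\rho_k=\frac{c_0\|x_k\|}{10k},\qquad\zeta_k=\frac{\zeta}{\log(k+2)},\qquad\psi_k(x)=\zeta_k\rho_k\,\chi\Big(\frac{\|x-x_k\|}{\rho_k}\Big)\frac{(x-x_k)^TJx_k}{\|x_k\|}.$$

Then $\|\nabla^2\psi_k\|\le C\zeta_k$. Fix $\zeta\in(0,\mu/4]$ so small that this bound is at most $(\mu-\lambda)/2$.

Choose any $x_1\ne0$, and write $f^{(k)}=\frac12\lambda_0\|x\|^2+\psi_1+\dots+\psi_k$. Suppose that $x_1,\dots,x_k$ are the first $k$ iterates for $f^{(k)}$, that their norms decrease, and that $S_1,\dots,S_k$ are disjoint. Then $f^{(k)}$ satisfies Assumption 2.1, and

$$g_k=\lambda_0x_k+\zeta_k\rho_kJx_k/\|x_k\|. \tag{2.17}$$

Let $x_{k+1}$ be the next iterate. We have $g_k^Ts_k=-\|s_k\|^2/h_k\le-\mu\|s_k\|^2$, and $\rho_k\le\|s_k\|$ by (2.16). Hence $\lambda_0x_k^Ts_k\le-\frac34\mu\|s_k\|^2$, and

$$\|x_{k+1}\|^2\le\|x_k\|^2-\tfrac12\|s_k\|^2\le\Big(1-\frac{c_0}{2k}\Big)\|x_k\|^2.$$

It follows that $\|x_k\|-\|x_{k+1}\|\ge c_0\|x_k\|/(4k)>\rho_k+\rho_{k+1}$. So $S_{k+1}$ is disjoint from the earlier annuli, and adding $\psi_{k+1}$ does not change $x_1,\dots,x_{k+1}$. This completes the induction.

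The supports are disjoint and $\|\psi_k\|_{C^2}\to0$, so $\sum\psi_k$ converges in $C^2$. Thus $f^{(\infty)}$ satisfies Assumption 2.1 and has the iterates $x_k$.

Finally, let $L_k=(Jx_k)^Tu_k$. Since $s_k$ is parallel to $u_k$, formulae (2.1) and (2.17) give

$$L_{k+1}-L_k=\frac{q_k\zeta_{k+1}\rho_{k+1}\|x_{k+1}\|}{\|g_{k+1}\|^2}\ge\frac{c}{(k+1)\log(k+3)}.$$

Hence $L_k\to\infty$, while $L_k\le CK_k$. □

We now turn to the main results. Theorems 2.10 and 2.13 apply in particular to (1.3), where $a=1$ and $b=0$.

**Theorem 2.10** *Let $Q=aI+bA$ with $a>0$, and let $A$ have $n$ distinct eigenvalues. There are $c_*>0$ and $q_*<1$, depending only on $A$, $Q$ and the fixed parameters, such that every run satisfies*

$$\liminf_{k\to\infty}\cos\theta_k\ge c_*,\qquad\limsup_{k\to\infty}\frac{f(x_{k+1})}{f(x_k)}\le q_*.$$

*If moreover $f$ is quadratic and $Q_k\equiv Q$, then*

$$\cos\theta_k\ge c_*\ \text{ for }k\ge C\cos^{-2}\theta_1,\qquad\cos\theta_k\le C\cos\theta_1\ \text{ for }k\le c\cos^{-2}\theta_1.$$

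**Proof** By Lemma 2.7, $D$ has a positive minimum on $M$. By (2.14), there are constants $B,\bar\epsilon>0$ such that

$$U_{k+1}^2\le U_k^2-c\qquad\text{whenever }U_k^2\ge B\text{ and }\bar\epsilon_k\le\bar\epsilon.$$

Choose $k_0$ with $\bar\epsilon_k\le\bar\epsilon$ for all $k\ge k_0$. Since $U_{k+1}^2\le U_k^2+C$ always, induction gives

$$U_k^2\le\max\{B+C,\ U_{k_0}^2-c(k-k_0)\},\qquad k\ge k_0. \tag{2.18}$$

Only $k_0$ and $U_{k_0}$ depend on the run, so the first assertion follows from (2.5).

In the quadratic case $\bar\epsilon_k=\varrho^k$. Thus $k_0$ is independent of the run and $U_{k_0}^2\le C\cos^{-2}\theta_1$. Now (2.18) gives the stated recovery time. The last inequality follows from $K_k^2\ge K_1^2-Ck$. □

**Remark 2.11** (1) With exact line search there is no recovery. Let $f$ be quadratic and $t_1=1$. Until termination, (2.1), (2.6) and (2.7) hold with $p_k=q_k=\tilde\omega_k=1$ and $h_k=1/e_k^TAe_k$. Both $K_k^2$ and $x_k^Tu_k$ then have the increment $r_{k+1}^2/\|g_{k+1}\|^2-h_k$. Since $|x_k^Tu_k|\le K_k/\sqrt\lambda$, we get $|K_k-K_1|\le1/\sqrt\lambda$, which is a form of Powell's observation [8]. For $\theta_1$ near $\pi/2$, reducing $f$ by a factor $\varepsilon$ therefore takes order $\cos^{-2}\theta_1\cdot\log(1/\varepsilon)$ exact steps. If the eigenvalues are distinct, formula (1.3) needs only $O(\cos^{-2}\theta_1+\log(1/\varepsilon))$ steps.

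(2) Theorem 2.10 needs distinct eigenvalues. Let $f$ be quadratic, and take $x_1,d_1$ in an eigenspace of dimension at least two, with $t_1=1$. By (2.1), $x_k\wedge u_k$ is constant. Hence $K_k\ge c\tan\theta_1$ for all $k$.

**Theorem 2.12** *Let $f(x)=\frac12x^TAx$, where $A$ has $n$ distinct eigenvalues, and let $Q_k\equiv aI+bA$ with $a<0$. There is $\theta_*<\pi/2$, depending only on $A$, $Q$ and the fixed parameters, such that every run with $\theta_1\ge\theta_*$ satisfies*

$$\cos^{-2}\theta_k\asymp\cos^{-2}\theta_1+k\quad\text{for all }k,\qquad-\log f(x_k)\asymp\log k\quad\text{for all large }k.$$

*If $n=2$, then $k^\gamma f(x_k)$ stays between two positive numbers depending on the run, where*

$$\gamma=\frac{\langle W\rangle\langle R^2\rangle}{\langle WR^2\rangle-\langle W\rangle\langle R^2\rangle}>0. \tag{2.19}$$

*Here $\langle\cdot\rangle$ is the mean with respect to arclength on the ellipse $y^TAy=1$, and $e$ is its unit tangent.*

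**Proof** Again $\min_MD>0$ and $\bar\epsilon_k=\varrho^k$. By (2.14), there are constants $B,k_0$ such that $U_{k+1}^2\ge U_k^2+c$ whenever $k\ge k_0$ and $U_k^2\ge B$. The first $k_0$ steps decrease $U_k^2$ by at most $Ck_0$. So if $\theta_*$ is close enough to $\pi/2$, then $U_k^2\ge\max\{B,U_1^2/2\}$ for $k\le k_0$, and the increase continues for all $k\ge k_0$. Thus $K_k^2\asymp K_1^2+k$, and the first two assertions follow from (2.5).

Let $n=2$. Then $M$ consists of two closed orbits, exchanged by $e\mapsto-e$, and $R,W,G$ are even in $e$. By (2.13), $j$ is constant and $\langle\kappa\rangle=1$, so $\kappa=R^2/\langle R^2\rangle$. By (2.12), $G$ has positive mean. Hence $\gamma=\langle W\rangle/\langle G\rangle>0$, and $\gamma G-W$ has mean zero on each orbit.

Write $\gamma G-W=\dot V_1$ with $V_1$ smooth, and extend $V_1$ as in Lemma 2.8. By (2.9), (2.10) and (2.15) applied to $V_1$, the sequence

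$$\log r_k+\gamma\log K_k-V_1(z_k)/K_k$$

has increments $O(\eta_kK_k^{-2})=O(k^{-3/2})$. It is therefore bounded. Since $2f(x_k)=r_k^2$ and $K_k^2\asymp K_1^2+k$, the claim follows. □

With repeated eigenvalues the margin $c_*$ is lost, but linear convergence survives under slightly more smoothness.

**Theorem 2.13** *Let $Q=aI+bA$ with $a>0$. Then $k^mf(x_k)\to0$ for every $m$. If also $\|\nabla^2f(x)-A\|\le C'\|x\|^\xi$ near $0$ for some $C',\xi>0$, then each run has $\inf_k\cos\theta_k>0$ and $\sup_kf(x_{k+1})/f(x_k)<1$.*

**Proof** Fix $\varepsilon>0$. Since $D\ge0$, formula (2.14) provides $B$ and $k_0$ such that $U_{k+1}^2\le U_k^2+\varepsilon$ whenever $k\ge k_0$ and $U_k^2\ge B$. Thus

$$U_k^2\le\max\{U_{k_0}^2,B+C\}+\varepsilon k,\qquad k\ge k_0.$$

Hence $K_k^2/k\to0$, and (2.5) gives the first assertion.

Now assume the Hölder condition, and put $L_k^i=P_ix_k\wedge P_iu_k$. We have $s_k\parallel u_k$ and $P_ix\wedge P_iAx=0$. So (2.1) gives

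$$L_{k+1}^i-L_k^i=\frac{q_k}{\|g_{k+1}\|^2}\,P_ix_{k+1}\wedge P_i(g_{k+1}-Ax_{k+1}).$$

For large $k$, the norm of this difference is at most a constant times $\|x_{k+1}\|^\xi$. This is summable by the first assertion, so each sequence $L_k^i$ is bounded. Since $\Lambda(z_k)=\sum_i\|L_k^i\|/K_k$, we obtain $\Lambda(\hat z_k)\le C''\eta_k$, with $C''$ depending on the run.

By Lemma 2.7 and compactness, there is $c>0$ such that $D\ge c$ at all points of $M$ with $\Lambda\le c$. So (2.14) gives $U_{k+1}\le U_k$ whenever both $k$ and $U_k$ are large enough. As the increments of $U_k^2$ are bounded, $U_k$ is bounded. The conclusion follows from (2.5). □

**Theorem 2.14** *Fix the parameters in (1.2), (1.4) and Assumption 2.1, and let $Q_k\equiv Q$ and $d_1=-g_1$. All functions below are required to satisfy Assumption 2.1.*

*(1) If $Q$ is a multiple of $I$, then $\sup_kf(x_{k+1})/f(x_k)<1$ for every $f\in C^3$ and every $x_1\neq0$.*

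*(2) If $Q$ is not a multiple of $I$, there are $f\in C^\infty$, $x_1$ and $\gamma>0$ such that $k^\gamma f(x_k)$ stays between two positive numbers.*

*(3) For every $Q$ there are $f\in C^2$ and $x_1$ such that $f(x_{k+1})/f(x_k)\to1$. Thus $C^3$ cannot be replaced by $C^2$ in (1).*

**Proof** Part (1) is a case of Theorem 2.13.

For (2) and (3) it suffices to work in a plane spanned by two orthonormal eigenvectors of $Q$. Indeed, extend $f$ by adding $\frac12\lambda_0\|x^\perp\|^2$, where $x^\perp$ is the component orthogonal to the plane. Then a run started in the plane stays there. Part (3) now follows from Lemma 2.9 and (2.5).

For (2), choose the plane so that $Q=\operatorname{diag}(\nu_1,\nu_2)$ with $\nu_1<\nu_2$. Let $A=\operatorname{diag}(\lambda_0,\lambda_0+\varepsilon)$. Then

$$Q=aI+bA,\qquad b=\frac{\nu_2-\nu_1}{\varepsilon},\qquad a=\nu_1-b\lambda_0.$$

With $\chi$ as in Lemma 2.9, put $\varphi(x)=\frac\varepsilon2\chi(\|x\|)\,x_{(2)}^2$, where $x_{(2)}$ is the second coordinate. Fix $\varepsilon>0$ so small that $a<0$ and $\|\nabla^2\varphi\|\le(\mu-\lambda)/2$. This fixes the angle $\theta_*$ of Theorem 2.12.

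Take the construction of Lemma 2.9. For an index $N$, put $\rho=\|x_N\|/2$ and

$$f(x)=\tfrac12\lambda_0\|x\|^2+\sum_{k=1}^N\psi_k(x)+\rho^2\varphi(x/\rho).$$

The perturbations have disjoint supports, so $f\in C^\infty$ satisfies Assumption 2.1. Its first $N$ iterates and directions, and the number $K_N$, are those of $f^{(\infty)}$. On the ball $\|x\|\le\rho/2$ it equals $\frac12x^TAx$.

Let $N'>N$ be the first index at which the run for $f$ has $r_{N'}<\sqrt\lambda\,\rho/2$. From then on the iterates lie in that ball. By Lemma 2.4, they form a run for the quadratic that satisfies Assumption 2.2. By Lemma 2.5,

$$r_{N'}\ge cr_{N'-1}\ge c\rho\ge cr_N,\qquad\|u_{N'}\|\ge\|u_N\|.$$

Hence $K_{N'}\ge cK_N$, with $c$ independent of $N$. Since $K_N\to\infty$, we can choose $N$ so that $\theta_{N'}\ge\theta_*$. Theorem 2.12 then gives (2), with $\gamma$ as in (2.19). □

## 3. Final remarks

The Euclidean norm in (1.3) does more than simplify the Sun–Zhang formula. For the family (1.2), it is, up to scaling, the only fixed quadratic norm that gives linear convergence on all smooth functions satisfying Assumption 2.1. When the Hessian at the minimizer has distinct eigenvalues, it also removes any jam without a restart. The term $\|g_k\|^2$ in (1.3) plays no part in this, since all the results hold for every $\tau\ge0$.

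Our results do not cover the CD, PRP, LS or HS methods. The constants $c_*$ and $q_*$ come from a compactness argument, and explicit bounds for them would be useful. Our power-law examples use either a poor first direction on a quadratic or the direction $-g_1$ on a function that is quadratic only near its minimizer. We have not decided whether a power law can occur on a quadratic with $d_1=-g_1$ and a fixed $Q$. Nor do we know whether $\theta_k\to0$ in the setting of Theorem 2.10.
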